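\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand\per{\operatorname{per}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\G{\mathcal{G}}
\newcommand\cE{\mathcal{E}}
\newcommand\rf[2]{(#1)_{#2\uparrow}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\huge Permanental Roses}\\
\vspace{1em}
Claude. Autonomous unpublished manuscript
\vspace{2em}
\end{center}

\begin{abstract}
A permanental law gives a directed graph $G$ probability proportional to $w(G)\per_\alpha(G)$. It is the marginal of a law on pairs $(G,\sigma)$, where $\sigma$ is a permutation contained in $G$. Xiang and McCullagh showed that the weight $w(G)=\beta^{\#G}$ is not consistent under delete-and-repair, and asked for tractable consistent examples beyond permutations and partitions. We allow any relabelling-invariant weight that does not depend on $\alpha$, and require the pair $(G,\sigma)$ to be consistent for every $\alpha>0$. We prove that the edges of $G$ lying on permutations must then form disjoint roses, a rose being a family of directed paths in which every last vertex points to every first vertex. For weights supported on unions of permutations, we find all solutions. Apart from two degenerate ones, they correspond to dilation-invariant random families of Bernstein functions whose logarithmic derivatives satisfy one domination condition. For each $0<\gamma<1$, the single function $s^\gamma$ gives an exchangeable, consistent, strongly connected graph with an explicit normalization constant and degree distribution, and with expected number of edges of order $n+n^{2\gamma}$.
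\end{abstract}

\section{Introduction}

An exchangeable model for a growing network has to say what is observed when a vertex is left out. Under subselection the vertex disappears with its edges, and the expected number of edges between distinct vertices is either zero or quadratic. Under delete-and-repair, each in-neighbour of the missing vertex is first joined to each of its out-neighbours. The Chinese restaurant process (CRP) on permutations is consistent in the second sense and has only $n$ edges.

Xiang and McCullagh \cite{XM} proposed extending the CRP to other graphs through the $\alpha$-permanent. They proved that the law proportional to $\beta^{\#G}\per_\alpha(G)$ on all graphs is not consistent. They then asked whether some family of graphs other than permutations and partitions carries a consistent law for which exact calculations are possible. The following calculation shows one way that consistency fails, and suggests a remedy. We write $\rf{x}{n}=x(x+1)\cdots(x+n-1)$.

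\begin{proof}[Calculation]
The graph of a partition with block sizes $n_1,\dots,n_k$ has $\alpha$-permanent $\prod_i\rf{\alpha}{n_i}$. Summing over its extensions by one vertex multiplies this by
\[
\sum_i(\alpha+n_i)+\alpha=n+(k+1)\alpha .
\]
The factor depends on $k$, so the permanental law on all partitions is not consistent. (This corrects its identification with the CRP in \cite{XM}, where only permutations whose cycles equal the blocks are counted.)

Now take $k$ disjoint directed paths with $\ell_1,\dots,\ell_k$ vertices, and join every last vertex to every first vertex. The $\alpha$-permanent is $\rf{\alpha}{k}$. Give a path with $\ell$ vertices the additional weight $\gamma\rf{1-\gamma}{(\ell-1)}/\ell!$. A new vertex either lengthens a path or forms a path by itself, and the factor becomes
\begin{equation}\label{cancel}
\sum_i(\ell_i-\gamma)+\gamma(\alpha+k)=n+\gamma\alpha .
\end{equation}
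The dependence on the graph has cancelled.
\end{proof}

We call the second graph a \emph{rose}. Our main result is that roses are forced. Allow any relabelling-invariant weight on any directed graphs, and ask that the permutation summed over in the permanent be repaired along with the graph, for every $\alpha$. Then the edges that contribute to the permanent form disjoint roses (Theorem~\ref{rigid}). When every edge contributes, we determine all consistent laws (Theorem~\ref{class}). Exactly six of these come from restricting the permanent to a set of graphs, as was done in \cite{XM} (Corollary~\ref{six}).

The case $G=\sigma$ is well understood. Sequences of permutations consistent under delete-and-repair are the virtual permutations of \cite{KOV}, and their exchangeable laws are described by Kingman's paintbox \cite{Kingman}; see \cite{GJL} for a recent statistical treatment. Delete-and-repair on directed graphs appears in \cite{Crane11}, and an analogue for Markov chains in \cite{EJ}. Sums of $\alpha$-permanents over partitions are studied in \cite{Crane13}.

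We use several known ideas. Consistency across a whole exponential family forces independent increments, as Shalizi and Rinaldo \cite{SR} showed for subselection. Independent increments characterize the CRP \cite{Nacu}. The cancellation in \eqref{cancel} is the one behind the Ewens--Pitman partition \cite{Pitman,PY}. Cutting an ordered sample into blocks by means of a Bernstein function is the mechanism of regenerative compositions \cite{GP}. The proofs are collected in Section~\ref{proofs}.

\section{Weighted Permanental Graphs}

A graph on a finite set is a Boolean matrix indexed by that set, so edges are directed and loops are allowed. We write $\#G$ for the number of edges and $J_n$ for the all-ones matrix. A permutation $\sigma$ is identified with its graph, $\#\sigma$ is its number of cycles, and
\[
\per_\alpha(G)\doteq\sum_{\sigma\subset G}\alpha^{\#\sigma}.
\]
The law CRP$(\theta)$ gives a permutation of $[n]$ probability $\theta^{\#\sigma}/\rf{\theta}{n}$.

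A \emph{weight} is a function $w\ge0$ on finite graphs that is invariant under relabelling, vanishes on graphs containing no permutation, and is positive on some graph of each order. It does not depend on $\alpha$. It defines exchangeable laws on pairs and on graphs with vertex set $[n]$:
\begin{equation}\label{law}
P_n^\alpha(G,\sigma)=\frac{w(G)\,\alpha^{\#\sigma}\,\mathbf 1_{\{\sigma\subset G\}}}{z_n(\alpha)},
\qquad
P_n^\alpha(G)=\frac{w(G)\per_\alpha(G)}{z_n(\alpha)} .
\end{equation}
Weights that differ by a factor depending only on $n$ are identified. The models of \cite{XM} are $w=\beta^{\#G}$ and $w=\mathbf 1_{\{G\in\G_n\}}$.

\subsection{Repairing the Graph and the Permutation}

A walk has at least one edge and may repeat vertices. For a set $U$ of vertices, the \emph{projection} $G_U$ has an edge $i\to j$ when $G$ has a walk from $i$ to $j$ with no interior vertex in $U$. This is the result of deleting and repairing the other vertices one at a time, in any order. Below, deletion always includes repair. If $\sigma\subset G$, then $\sigma_U$ is a permutation and $\sigma_U\subset G_U$.

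\begin{definition}
A weight is \emph{consistent} if, for all $\alpha>0$ and all $n$, the map $(G,\sigma)\mapsto(G_{[n]},\sigma_{[n]})$ carries $P^\alpha_{n+1}$ to $P^\alpha_n$. It is \emph{marginally consistent} if the same holds for $G$ alone. A consistent weight is \emph{degenerate} if $\sigma$ is almost surely the identity for all $n$, or almost surely an $n$-cycle for all $n$.
\end{definition}

\begin{definition}
A \emph{rose} consists of $k\ge1$ vertex-disjoint directed paths, called \emph{petals}, together with an edge from the last vertex of each petal to the first vertex of each petal. The length of a petal is its number of vertices, which may be one. A \emph{garden} is a disjoint union of roses. The \emph{core} of a graph is the union of the permutations it contains.
\end{definition}

A rose with $k$ petals has $\alpha$-permanent $\rf{\alpha}{k}$. For $k\ge2$ the graph determines its petals. For $k=1$ it is a cycle, and an $\ell$-cycle can be presented as a rose in $\ell$ ways. The rose with $k$ petals of length one is $J_k$. Thus permutations and partitions are both gardens. Deleting a vertex shortens a petal or removes a petal of length one, so gardens form a projective system.

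\begin{proposition}\label{marginal}
A weight supported on gardens is consistent if and only if it is marginally consistent.
\end{proposition}

\subsection{A Positive Result}

\begin{theorem}[Rose Model]\label{rose}
Let $0<\gamma<1$ and $a(\ell)\doteq\gamma\rf{1-\gamma}{(\ell-1)}/\ell!$. Put $w(G)=\prod_i a(\ell_i)$ if $G$ is a rose with $k\ge2$ petals of lengths $\ell_i$, put $w(G)=n\,a(n)$ if $G$ is an $n$-cycle, and put $w(G)=0$ otherwise. Then $w$ is consistent and $z_n(\alpha)=\rf{\gamma\alpha}{n}$. For $k\ge2$,
\[
\P\Big(\sum_jG_{1j}=k\Big)=\frac{k}{n}\cdot\frac{\rf{\alpha}{k}}{k!\,\rf{\gamma\alpha}{n}}\sum_{i=0}^k(-1)^i\binom ki\rf{-i\gamma}{n},
\]
and the out-degree is one with the remaining probability. Moreover,
\[
\E[\#G]-n=\alpha(\alpha+1)\,\frac{\rf{\gamma\alpha+2\gamma}{n}-2\rf{\gamma\alpha+\gamma}{n}+\rf{\gamma\alpha}{n}}{\rf{\gamma\alpha}{n}}
\sim\frac{\alpha(\alpha+1)\Gamma(\gamma\alpha)}{\Gamma(\gamma\alpha+2\gamma)}\,n^{2\gamma}.
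\]
\end{theorem}

These graphs are strongly connected, and their expected edge counts attain every growth exponent in $[1,2)$. This answers the question in \cite{XM} about a different tractable projective system.

\subsection{A Rigidity Result}

The next theorem makes no assumption about sparsity or about which graphs have positive weight.

\begin{theorem}\label{rigid}
If $w$ is consistent and $w(G)>0$, then the core of $G$ is a garden. Each strong component of $G$ contains at most one rose of this garden with two or more petals. In particular, $\per_\alpha(G)$ is a product of rising factorials $\rf{\alpha}{k}$.
\end{theorem}

\begin{proof}[Proof sketch]
Outside the degenerate cases, the conditional law of $G$ given $\sigma$ is consistent under the removal of whole cycles of $\sigma$. By de Finetti's theorem, any cycle can then be duplicated many times. If removing a cycle could create a loop, its duplicates would line up in a ring. A suitable projection of the ring contains two permutations, one with many short cycles and one that winds around the ring. Formula \eqref{law} ties their probabilities together, but they respond incompatibly to the addition of further cycles. So no loop is created. From this we deduce that removing a cycle creates no edge within a strong component. A minimal counterexample argument then shows that all choices of a permutation in a strong component are made in a single complete block of the matrix.
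\end{proof}

Marginal consistency is not enough for this conclusion. The uniform law on $n$-cycles with a loop added at every vertex is marginally consistent, and for $n\ge3$ these graphs equal their cores and are not gardens. Edges outside the core can also occur under a consistent weight. For an example, put the cycles of a CRP$(\alpha)$ permutation in uniformly random order and add all edges from earlier cycles to later ones.

\subsection{A Classification}

A smooth function $\psi$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^m\psi^{(m)}\ge0$ for all $m\ge0$. A \emph{Bernstein function} is a positive function with completely monotone derivative. By Bernstein's theorem \cite{SSV}, a completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$. It is therefore analytic in the right half-plane, and unless it is constant, none of its derivatives vanishes on $(0,\infty)$.

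\begin{definition}
Let $c>0$. A \emph{$c$-environment} is a finite or countable family $\Phi$ of nonconstant Bernstein functions $\phi$ with $\phi(1)=1$, such that
\[
\psi(s)\doteq\frac cs-\sum_{\phi\in\Phi}\frac{\phi'(s)}{\phi(s)}
\]
is completely monotone. The family is unordered, may be empty, and may have repetitions. Its \emph{dilation} by $\lambda>0$ replaces each $\phi(s)$ by $\phi(\lambda s)/\phi(\lambda)$.
\end{definition}

Define nonnegative numbers $a_\phi(\ell)$ and $b(\ell)$ by
\begin{equation}\label{coeff}
\phi(1-x)=1-\sum_{\ell\ge1}a_\phi(\ell)x^\ell,\qquad \psi(1-x)=\sum_{\ell\ge1}b(\ell)x^{\ell-1}.
\end{equation}
A \emph{labelling} of a garden treats each component in one of two ways.
\begin{enumerate}
\item If it is an $\ell$-cycle, it may be declared \emph{free}. It then contributes the factor $b(\ell)$.
\item It may be presented as a rose, with petal lengths $\ell_i$, and given a label $\phi\in\Phi$. It then contributes $\prod_ia_\phi(\ell_i)$. No member of $\Phi$ is used twice.
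\end{enumerate}
Let $w_\Phi(G)$ be the sum over labellings of the product of these factors, and let $w_\Phi(G)=0$ if $G$ is not a garden.

\begin{theorem}\label{class}
The nondegenerate consistent weights supported on unions of permutations are exactly
\[
w(G)=\E\,[w_\Phi(G)],
\]
where $c>0$ and $\Phi$ is a random $c$-environment whose law is invariant under all dilations. The weight determines $c$ and the law of $\Phi$. With this scaling, $z_n(\alpha)=\rf{c\alpha}{n}$, and $\sigma$ has law CRP$(c\alpha)$. The only degenerate consistent weights supported on unions of permutations are the indicators of the identities and of the $n$-cycles.
\end{theorem}

By Proposition~\ref{marginal}, the theorem also lists all marginally consistent weights on gardens.

The simplest invariant environments are the nonrandom families $\{s^{\gamma_1},s^{\gamma_2},\dots\}$ with $0<\gamma_i\le1$ and $\sum_i\gamma_i\le c$. The empty family gives the CRP. The family $\{s^\gamma\}$ with $c=\gamma$ gives the Rose Model. The family of $m$ copies of $s$, with $c=m$, gives the symmetric Dirichlet--multinomial partition into at most $m$ blocks.

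There are also solutions that are not mixtures of these. Let $t_k=2^{k+U}$ for $k\in\mathbb Z$, with $U$ uniform on $[0,1]$, and let $\phi_k(s)$ be proportional to $(s+t_k)/(s+t_{k+1})$. The logarithmic derivatives telescope to $1/s$, so this is a $1$-environment, and its law is dilation invariant.

\begin{corollary}\label{six}
Let each $\G_n$ be a nonempty set of unions of permutations of $[n]$, closed under relabelling. The weight $\mathbf 1_{\{G\in\G_n\}}$ is consistent if and only if one of the following describes $\G_n$ for all $n$:
\begin{enumerate}
\item the identity alone;
\item the $n$-cycles;
\item all permutations;
\item $J_n$ alone;
\item all permutations together with $J_n$;
\item the partitions with at most two blocks.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The $\alpha$-permanent does lead to sparse, exchangeable, consistent graph models beyond the CRP, once it is multiplied by a suitable weight. If the permutation is to be consistent along with the graph for every $\alpha$, the core must be a garden. If in addition the graph equals its core, Theorem~\ref{class} lists every possible law. Two questions are left open. What are the marginally consistent weights that are not supported on gardens? When edges outside the core are allowed, must the core still have one of the laws in Theorem~\ref{class}?

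\section{Proofs}\label{proofs}

For a function $v$ of pairs and a pair $\sigma\subset G$ on $[n]$, consider the pairs $\sigma'\subset G'$ on $[n+1]$ that project to it. Let $(Fv)(G,\sigma)$ be the sum of $v$ over those in which $n+1$ is a fixed point of $\sigma'$. Let $(Iv)(G,\sigma)$ be the sum over the others, in which $n+1$ is inserted into a cycle. Consistency says that
\begin{equation}\label{cons}
\alpha Fw+Iw=\frac{z_{n+1}(\alpha)}{z_n(\alpha)}\,w\qquad\text{for all }\alpha>0.
\end{equation}
Taking two values of $\alpha$ gives constants $\xi_n,\eta_n$ such that
\begin{equation}\label{split}
Fw=\xi_nw,\qquad Iw=\eta_nw .
\end{equation}
Conversely, \eqref{split} implies \eqref{cons}, because summing over pairs identifies $\alpha\xi_n+\eta_n$ with the ratio of normalization constants.

\begin{proof}[Proof of Proposition~\ref{marginal}]
Let a garden $G'$ project to $G$, and let $\sigma\subset G$. Count the permutations in $G'$ that project to $\sigma$, first those fixing $n+1$ and then the others. The counts are $(1,0)$ if $n+1$ is an isolated loop, $(1,k)$ if it is a petal in a rose with $k\ge1$ other petals, and $(0,1)$ otherwise. They do not depend on $\sigma$. Hence $Fw$ and $Iw$ depend only on $G$, and
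\[
\sum_{G':\,G'_{[n]}=G}w(G')\per_\alpha(G')=(\alpha Fw+Iw)(G)\,\per_\alpha(G).
\]
So marginal consistency is equivalent to \eqref{cons}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rose}]
Work with roses together with a presentation, each having mass $\rf{\alpha}{k}\prod_ia(\ell_i)$. A new vertex can enter a petal of length $\ell$ in $\ell+1$ positions, and $(\ell+1)a(\ell+1)=(\ell-\gamma)a(\ell)$. As a new petal it multiplies the mass by $\gamma(\alpha+k)$. Now \eqref{cancel} gives marginal consistency and $z_n(\alpha)=\rf{\gamma\alpha}{n}$, and Proposition~\ref{marginal} gives consistency.

Let $K_n$ be the number of petals. Since $\sum_\ell a(\ell)x^\ell=1-(1-x)^\gamma$,
\[
\P(K_n=k)=\frac{\rf{\alpha}{k}}{\rf{\gamma\alpha}{n}}\cdot\frac{n!}{k!}\,[x^n]\big(1-(1-x)^\gamma\big)^k .
\]
The $k$ last vertices have out-degree $k$ and all others have out-degree one. Expanding the power gives the degree distribution.

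Starting from $K_0=0$, the count $K_n$ increases by one with probability $\gamma(\alpha+K_n)/(n+\gamma\alpha)$. Each step therefore multiplies $\E[\rf{\alpha+K_n}{r}]$ by $1+r\gamma/(n+\gamma\alpha)$, so that
\[
\E[\rf{\alpha+K_n}{r}]=\rf{\alpha}{r}\,\frac{\rf{\gamma\alpha+r\gamma}{n}}{\rf{\gamma\alpha}{n}}.
\]
The expected number of edges follows from
\[
\#G-n=K_n(K_n-1)=\rf{\alpha+K_n}{2}-2(\alpha+1)(\alpha+K_n)+\alpha(\alpha+1),
\]
and its asymptotic form follows from Stirling's formula.
\end{proof}

\subsection{Adding Whole Cycles}

In Lemmas~\ref{Q}--\ref{junction}, $w$ is consistent and nondegenerate. Every projection of a graph of positive weight then has positive weight. We write $\P$ for the exchangeable projective family of pairs at $\alpha=1$, indexed by the finite subsets of a countable set. The union of permutations on disjoint sets is written $\sigma\oplus\rho$.

We use de Finetti's theorem, which says that an infinite exchangeable sequence is conditionally independent and identically distributed. With Jensen's inequality it gives $\P(E_1\cap\dots\cap E_r)\ge\P(E_1)^r$ for any infinite exchangeable sequence of events.

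\begin{lemma}\label{Q}
There are $c>0$ and a scaling of $w$ such that $Fw=cw$ and $Iw=nw$ on $[n]$, and $\sigma$ has law CRP$(c)$ under $\P$. The conditional law of $G$ given $\sigma$ is
\[
Q_\sigma(G)\doteq c^{-\#\sigma}w(G)\mathbf 1_{\{\sigma\subset G\}}.
\]
Deleting the vertices of $\rho$ carries $Q_{\sigma\oplus\rho}$ to $Q_\sigma$.
\end{lemma}

\begin{proof}
Condition on the pair on $[n]$. Let $p_{n,m}$ be the probability that a set $T$ of $m$ further vertices forms one cycle of the permutation on $[n]\cup T$. By \eqref{split}, $p_n\doteq p_{n,1}$ does not depend on the pair. One more vertex either joins the cycle $T$ or leaves it intact. By induction on $m$, this shows that $p_{n,m}$ does not depend on the pair and that
\[
p_{n,m+1}=p_{n,m}-p_{n+1,m}.
\]
Adding a fixed point and a $2$-cycle in either order gives
\[
p_n(p_{n+1}-p_{n+2})=(p_n-p_{n+1})p_{n+2}.
\]
We have $p_0=1$. By exchangeability and nondegeneracy, $0<p_1<1$, so $p_1=c/(c+1)$ for some $c>0$. The two recursions give $p_n=c/(c+n)$ and $p_{n,m}=c\,(m-1)!/\rf{c+n}{m}$.

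The $(m-1)!$ cyclic orders of $T$ are equally likely. Adding cycles one at a time, we find that for any permutation $\rho$ of $m$ new vertices, the conditional probability of $\sigma\oplus\rho$ given $(G,\sigma)$ is $c^{\#\rho}/\rf{c+n}{m}$. The case $n=0$ identifies the CRP. The absence of $G$ from this expression gives the last assertion. Scale $w$ so that $z_n(1)=\rf{c}{n}$. The formula for $Q_\sigma$ follows, and $p_n=c/(c+n)$ becomes $Fw=cw$ and $Iw=nw$.
\end{proof}

If every graph in a set $\cE$ contains both $\sigma$ and $\tau$, then
\begin{equation}\label{switch}
c^{\#\sigma}Q_\sigma(\cE)=c^{\#\tau}Q_\tau(\cE).
\end{equation}

\begin{lemma}[Duplication]\label{dup}
Let $w(G)>0$, let $T$ be a cycle of some $\sigma\subset G$, and let $S$ be the set of other vertices. For every $r$ there is a graph $H$ of positive weight on $S\cup T_1\cup\dots\cup T_r$, where the $T_k$ are disjoint copies of $T$, with two properties. It contains $\sigma_S$ and the copy of the cycle on each $T_k$, and each $H_{S\cup T_k}$ is the corresponding copy of $G$.
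\end{lemma}

\begin{proof}
By Lemma~\ref{Q}, the laws $Q$ extend to $S$ with infinitely many copies of $T$. The events that the projection on $S\cup T_k$ is the copy of $G$ are exchangeable and have positive probability. So any $r$ of them occur together with positive probability.
\end{proof}

\begin{lemma}\label{contig}
Let $\tau$ be a permutation of $S$, and let $U\subset S$ be nonempty. There is a constant $C$, depending only on $|S|$ and $c$, with the following property. For every permutation $\rho$ of a set $T$ disjoint from $S$, and every set $\cE$ of graphs on $U\cup T$,
\[
Q_{\tau\oplus\rho}(G_{U\cup T}\in\cE)^2\le C\,Q_{\tau_U\oplus\rho}(\cE).
\]
\end{lemma}

\begin{proof}
Put $n=|U\cup T|$ and $m=|S\setminus U|$, and take disjoint copies $V_1,V_2,\dots$ of $S\setminus U$. Under $\P$, let $B$ be the event that the permutation on $U\cup T$ is $\tau_U\oplus\rho$. Let $D_k\subset B$ be the event that the permutation on $U\cup T\cup V_k$ is the copy of $\tau\oplus\rho$, and let $E=B\cap\{G_{U\cup T}\in\cE\}$. The $D_k$ are exchangeable given $E$, so
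\[
\P(E\cap D_1)^2\le\P(E)\,\P(D_1\cap D_2).
\]
Dividing by $\P(D_1)^2$ gives the claim with the factor $\P(D_1\cap D_2\mid B)/\P(D_1\mid B)^2$. On $D_1\cap D_2$ no new vertex joins a cycle of $\rho$. The seating rule of the CRP therefore gives
\[
\P(D_1\mid B)\ge\frac{\min(1,c)^m}{\rf{c+n}{m}},\qquad
\P(D_1\cap D_2\mid B)\le\frac{\rf{c+|U|}{2m}}{\rf{c+n}{2m}} .
\]
Since $\rf{c+n}{2m}\ge\big(\rf{c+n}{m}\big)^2$, the factor is bounded independently of $n$.
\end{proof}

\begin{lemma}\label{three}
Let $w(G)>0$, let $A$ be a cycle of a permutation in $G$, and let $S_0$ be a set of vertices outside $A$. Call a walk \emph{$A$-avoiding} if it has no interior vertex in $A\cup S_0$. Suppose that for $s=1,2,3$ there is an $A$-avoiding walk from $i_s\in A$ to $j_s\in A$ with an interior vertex $u_s$. Then there is an $A$-avoiding walk from $i_s$ to $j_t$ for some $s<t$.
\end{lemma}

\begin{proof}
Suppose not. Use Lemma~\ref{dup} to add a copy $A'$ of $A$. The enlarged graph has $A$-avoiding walks from $i_s$ to $u_s$ and from $u_s$ to $j_s$, and none from $i_s$ to $j_t$ for $s<t$. The same holds for $A'$, $i'_s$, $j'_s$, with the same $u_s$.

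Let $O_s$ be the statement that there is an $A$-avoiding walk from $i_s$ to $A'$, and $N_s$ the statement that there is one from $A'$ to $j_s$. Define $O'_s$ and $N'_s$ by exchanging the two copies. Since $A'$ is a cycle, $O_s$ and $N_t$ cannot both hold when $s<t$, and neither can $O'_s$ and $N'_t$.

Follow the walk from $u_s$ to $j_s$ until it first meets $A\cup A'$. If it meets $A'$ then $O_s$ holds, and otherwise $O'_s$ holds. Following the walk from $i_s$ to $u_s$ backwards shows likewise that $N_s$ or $N'_s$ holds.

By symmetry assume $O_1$. Then $N_2$ and $N_3$ fail, so $N'_3$ holds, so $O'_2$ fails. The $A'$-avoiding walk from $i'_2$ to $u_2$ therefore does not meet $A$. Continuing it by the $A$-avoiding walk from $u_2$ to $j_2$ proves $N_2$, a contradiction.
\end{proof}

\subsection{The Shape of the Core}

Let $T$ be a cycle of some $\sigma\subset G$, and let $i,j\notin T$, possibly with $i=j$. We say that $T$ \emph{blocks} $(i,j)$ if the edge $i\to j$ is absent from $G$ but appears when $T$ is deleted.

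If this happens and $w(G)>0$, consider the graph $H$ of Lemma~\ref{dup}. It has a walk from $i$ to $j$ with interior in the copies of $T$, and every such walk meets every copy. Each copy is strongly connected by its own cycle. Take a shortest sequence of copies leading from $i$ to $j$ along edges, renumber the copies in this order, and put $T_0=\{i\}$ and $T_{r+1}=\{j\}$. Then, for $0\le k\le r$,
\begin{equation}\label{chain}
H\text{ has an edge from }T_k\text{ to }T_{k+1},\text{ and no edge from }T_k\text{ to }T_l\text{ with }l\ge k+2 .
\end{equation}

\begin{lemma}\label{loop}
In a graph of positive weight, no cycle blocks a pair $(v,v)$.
\end{lemma}

\begin{proof}
Suppose that $T$ does. Take $H$ as in \eqref{chain} with $r=14|T|+1$, and put $S_0=S\setminus\{v\}$.

\emph{Step 1: a ring.} For each even $k$ with $2\le k<r$, choose a minimal subset of $T_k$ meeting every walk from $T_{k-1}$ to $T_{k+1}$ with interior in $T_k$. These subsets are nonempty, and seven of them have a common size $m$. Call them $B_1,\dots,B_7$ in order. Put $A=B_1\cup\dots\cup B_7$ and $K=H_{S_0\cup A}$. Then $w(K)>0$, and $K$ contains a permutation $\sigma_0\oplus\rho_1\oplus\dots\oplus\rho_7$, where $\sigma_0$ permutes $S_0$ and $\rho_s$ is a cycle on $B_s$.

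By \eqref{chain}, a walk in $H$ that avoids $S_0$ and passes from a copy before $T_k$ to a copy after it contains a walk from $T_{k-1}$ to $T_{k+1}$ with interior in $T_k$. This includes walks through $v$, since $v$ can be entered only from $T_r$. Hence
\begin{equation}\label{noskip}
K\text{ has no edge from }B_s\text{ to }B_t\text{ with }t\ge s+2 .
\end{equation}
By minimality, each vertex of $B_s\subset T_k$ lies on a walk across $T_k$ that meets $B_s$ only there. So $K$ contains all edges from $B_s$ to $B_{s+1}$ and, by way of $v$, all edges from $B_7$ to $B_1$. As the $B_s$ have equal sizes, $K$ contains a permutation $\tau$ that equals $\sigma_0$ on $S_0$ and is a single cycle on $A$.

\emph{Step 2: adding cycles to $\tau$.} Let $\rho$ consist of $N$ cycles of length $m$ on a new set $R$, and draw $G$ from $Q_{\tau\oplus\rho}$. With probability $\delta=Q_\tau(K)>0$, it projects to $K$. On this event call $s$ \emph{bad} if some edge of $\rho_s$ is missing from $G$. Such an edge comes from a walk with nonempty interior in $R$. By Lemma~\ref{three} and \eqref{noskip}, there cannot be three bad indices differing pairwise by at least two. So at most four indices are bad.

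There is therefore a triple $s_1<s_2<s_3$ such that, with probability at least $\delta/35$, $G$ projects to $K$ and none of the three is bad. Put
\[
U=S_0\cup B_{s_1}\cup B_{s_2}\cup B_{s_3},\qquad
\sigma_*=\sigma_0\oplus\rho_{s_1}\oplus\rho_{s_2}\oplus\rho_{s_3}.
\]
Let $\cE$ be the set of graphs on $U\cup R$ that project to $K_U$ and contain both $\tau_U\oplus\rho$ and $\sigma_*\oplus\rho$. Lemma~\ref{contig} and \eqref{switch} give
\begin{equation}\label{lower}
Q_{\sigma_*\oplus\rho}(\cE)=c^{-2}Q_{\tau_U\oplus\rho}(\cE)\ge\frac{(\delta/35)^2}{c^2C},
\end{equation}
a bound that does not depend on $N$.

\emph{Step 3: adding cycles to $\sigma_*$.} In every graph of $\cE$, the set $B_{s_2}$ has two properties. First, some walk from $B_{s_1}$ to $B_{s_3}$ stays within $B_{s_1}\cup B_{s_2}\cup B_{s_3}$, because the graph contains $\tau_U$. Second, every walk from $B_{s_1}$ to $B_{s_3}$ avoiding $S_0$ meets $B_{s_2}$, because by \eqref{noskip} the graph $K_U$ has no edge from $B_{s_1}$ to $B_{s_3}$.

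Under $Q_{\sigma_*\oplus\rho}$, the cycle $B_{s_2}$ is exchangeable with the $N$ cycles of $\rho$. At most one of these $N+1$ cycles can have both properties. Hence $Q_{\sigma_*\oplus\rho}(\cE)\le1/(N+1)$, which contradicts \eqref{lower} for large $N$.
\end{proof}

\begin{lemma}\label{sat}
Let $w(G)>0$ and $\sigma\subset G$.
\begin{enumerate}
\item[(a)] Any two cycles of $\sigma$ in the same strong component are joined by edges in both directions.
\item[(b)] No cycle of $\sigma$ blocks a pair of vertices in the same strong component.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be a permutation of a set not containing $u$ or $v$. Apply Lemma~\ref{loop} while deleting the cycles of $\rho$ one at a time. It shows that, under $Q_{(uv)\oplus\rho}$, the graph has loops at $u$ and $v$ exactly when its projection on $\{u,v\}$ is $J_2$. Using \eqref{switch} twice,
\begin{align*}
Q_{(u)(v)\oplus\rho}(u\to v\text{ and }v\to u)
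&=c^{-1}Q_{(uv)\oplus\rho}(\text{loops at }u\text{ and }v)\\
&=c^{-1}Q_{(uv)}(J_2)=Q_{(u)(v)}(J_2)\\
&=Q_{(u)(v)\oplus\rho}(u,v\text{ are in the same strong component}).
\end{align*}
This proves (a) for two fixed points. For two general cycles, delete all but one vertex of each. An edge between the remaining vertices comes from a walk within the two cycles, and this walk contains the required edge.

If (b) fails, take $r=3$ in \eqref{chain}. Then $T_1$ and $T_3$ are in the same strong component with no edge from $T_1$ to $T_3$, contrary to (a).
\end{proof}

We next use an elementary fact, valid for all graphs:
\begin{equation}\label{J2}
\text{if }G\text{ contains two permutations, then some projection of }G\text{ is }J_2 .
\end{equation}
To see this, choose $i$ with $\sigma(i)\ne\tau(i)$ and project on $\{i,\sigma(i),\tau(i)\}$. The permutations remain different. If their cycles give different partitions, project on a pair that one joins and the other separates. Otherwise they are opposite $3$-cycles, and deleting any vertex gives $J_2$.

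Call $(G^+,u)$ a \emph{pointed graph} if $G^+$ is strongly connected, has positive weight and at least two vertices, and contains a permutation fixing $u$. Let $G$ be the result of deleting $u$. Let $X$ and $Y$ be the nonempty sets of in-neighbours and out-neighbours of $u$ other than $u$ itself. By Lemma~\ref{sat}(b), $G$ is an induced subgraph of $G^+$ and contains $X\times Y$.

\begin{lemma}\label{ghost}
A strongly connected graph $G$ of positive weight that contains two permutations arises from a pointed graph in this way.
\end{lemma}

\begin{proof}
By \eqref{J2}, choose $x,y$ with $G_{\{x,y\}}=J_2$. Let $\rho$ be the identity on a set $R$ of $N$ new vertices. Let $\cE$ be the set of graphs on $\{x,y\}\cup R$ that contain $\rho$ and in which $\{x,y\}$ is a strong component inducing $J_2$. Under $Q_{(x)(y)\oplus\rho}$, the vertex $y$ is exchangeable with those of $R$, so $\cE$ has probability at most $1/(N+1)$. By \eqref{switch}, $Q_{(xy)\oplus\rho}(\cE)\le c/(N+1)$.

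Fix $\sigma\subset G$ and draw $H$ from $Q_{\sigma\oplus\rho}$. It projects to $G$ with probability $Q_\sigma(G)>0$. By Lemma~\ref{contig}, the probability that $H_{\{x,y\}\cup R}\in\cE$ tends to zero. So for large $N$, some $H$ of positive weight projects to $G$ and has $H_{\{x,y\}\cup R}\notin\cE$. By Lemma~\ref{sat}(b), this last graph does induce $J_2$ on $\{x,y\}$. Hence some $u\in R$ is in the strong component of $x$. Delete the rest of $R$ from $H$.
\end{proof}

\begin{lemma}\label{junction}
For a pointed graph, let $\sigma,\tau\subset G$. If $\sigma(i)\ne\tau(i)$, then $i\in X$. If $\sigma^{-1}(j)\ne\tau^{-1}(j)$, then $j\in Y$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{between}
\text{an edge }i\to j\text{ between different cycles of a permutation in }G\text{ has }i\in X,\ j\in Y.
\end{equation}
Extend the permutation by fixing $u$. By Lemma~\ref{sat}(a), the cycle of $j$ has an edge to $u$. By Lemma~\ref{sat}(b) it does not block $(i,u)$, so $i\in X$. The argument for $j\in Y$ is symmetric.

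Take a counterexample to either assertion of the lemma with the fewest vertices. The arguments for the two assertions differ only by reversing edges, so suppose that $j\notin Y$ and $\sigma^{-1}(j)\ne\tau^{-1}(j)$. Deleting a vertex of $G$ that is neither $j$ nor an in-neighbour of $j$ leaves the in-neighbours of $j$ unchanged, and would give a smaller counterexample. So every other vertex of $G$ has an edge to $j$. By \eqref{between}, every permutation in $G$ is then a single cycle.

Write $\sigma=(j\,v_1\cdots v_m)$, where $m\ge2$. An edge $v_m\to v_k$ with $k\ge2$ would give the permutation $(j\,v_1\cdots v_{k-1})(v_k\cdots v_m)$. So the out-neighbours of $\sigma^{-1}(j)=v_m$ in $G$ lie in $\{j,\sigma(j)\}$. Likewise, those of $\tau^{-1}(j)$ lie in $\{j,\tau(j)\}$. In particular $\tau(v_m)=\sigma(j)$, so $\tau(j)\ne\sigma(j)$.

If both $\sigma^{-1}(j)$ and $\tau^{-1}(j)$ were in $X$, then $X\times Y\subset G$ would force $Y\subset\{j\}$, which is impossible. So one of them, say $i$, is not in $X$. It is a minimal counterexample to the first assertion, and hence has an edge to every other vertex of $G$. Since it has at most two out-neighbours, $G$ has exactly three vertices and contains both $3$-cycles.

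A loop in $G$ would now give a permutation with two cycles. So $X$ and $Y$ are disjoint, and one of them is a singleton, say $X=\{x\}$. Delete a vertex of $G$ other than $x$. This leaves $X$ unchanged and turns $G$ into $J_2$, contradicting \eqref{between} for the identity permutation. The case where $Y$ is a singleton is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
If $w$ is degenerate, then $w(J_2)=0$, so by \eqref{J2} the graph $G$ contains only one permutation. Suppose that $w$ is nondegenerate. A permutation in $G$ is chosen separately in each strong component, and the projection on a strong component is the induced subgraph. We may therefore assume that $G$ is strongly connected and contains at least two permutations.

Take $X,Y$ from Lemma~\ref{ghost}, fix $\sigma\subset G$, and put $D=\{i\in X:\sigma(i)\in Y\}$. If $\tau\subset G$ and $\tau(i)\ne\sigma(i)$, then Lemma~\ref{junction}, applied to $i$ and to $\sigma(i)$, gives $i\in D$. Conversely, $G$ contains $D\times\sigma(D)$, so it contains every permutation that agrees with $\sigma$ outside $D$. The core is thus $\sigma\cup(D\times\sigma(D))$. In it, the cycles of $\sigma$ meeting $D$ form one rose with $|D|$ petals, and the other cycles are separate components.
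\end{proof}

\subsection{The Law of the Garden}

Fix $c>0$. A \emph{local environment} is a finite or countable unordered family of nonzero, nonnegative sequences $(a_\phi(\ell))_{\ell\ge1}$, indexed by $\phi\in\Phi$, satisfying the following condition. With $f_\phi(x)=\sum_\ell a_\phi(\ell)x^\ell$, the series
\begin{equation}\label{g}
g(x)=\sum_{\ell\ge1}\frac{b(\ell)}{\ell}x^\ell\doteq-c\log(1-x)+\sum_{\phi\in\Phi}\log\big(1-f_\phi(x)\big)
\end{equation}
has nonnegative coefficients. All these series then converge on $[0,1)$, with $f_\phi<1$ there. A $c$-environment gives a local environment through \eqref{coeff}, and is determined by it. The definition of $w_\Phi$ applies unchanged to local environments.

A nonempty set $D$ of edges of an $\ell$-cycle, called \emph{cuts}, divides it into paths of lengths $\ell_1,\dots,\ell_k$. Put $a_\phi(D)=\prod_ia_\phi(\ell_i)$. The sum of $a_\phi(D)$ over $|D|=k$ is $(\ell/k)[x^\ell]f_\phi^k$. So \eqref{g} says that
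\begin{equation}\label{total}
b(\ell)+\sum_\phi\sum_Da_\phi(D)=c\qquad\text{for every }\ell .
\end{equation}
Given $\sigma$, treat its cycles independently. Leave an $\ell$-cycle free with probability $b(\ell)/c$, or give it label $\phi$ and cuts $D$ with probability $a_\phi(D)/c$. Then add an edge from the tail of each cut to the head of each cut with the same label. The outcomes producing $G$ correspond to the labellings of $G$, so this \emph{cutting construction} yields $G$ with probability
\begin{equation}\label{cutlaw}
c^{-\#\sigma}w_\Phi(G)\mathbf 1_{\{\sigma\subset G\}} .
\end{equation}
Deleting a whole cycle only removes its petals. In particular, $Fw_\Phi=cw_\Phi$.

\begin{lemma}\label{paint}
A nondegenerate consistent weight supported on gardens, scaled as in Lemma~\ref{Q}, equals $\E[w_\Phi]$ for some random local environment. The law of any random local environment is determined by $\E[w_\Phi]$.
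\end{lemma}

\begin{proof}
Let $\Sigma$ be a permutation with an infinite sequence of cycles, whose lengths are independent and equal to $\ell$ with probability $2^{-\ell}$. The laws $Q$ give consistent gardens on the finite unions of these cycles. Deleting a cycle from a garden creates no edge, so these gardens are induced subgraphs of one infinite graph.

Partition the cycles into classes according to its components. Mark each cycle with its length and its cuts, meaning those of its edges whose tail has out-degree at least two. The graph consists of $\Sigma$ and the edges from tails to heads of cuts in the same class.

This marked partition is exchangeable. As in Aldous's proof of Kingman's theorem \cite[Section 11]{Aldous}, attach independent uniform tags to the classes and apply de Finetti's theorem to the sequence of tags and marks. Conditionally on the limiting frequencies, the cycles behave independently. An $\ell$-cycle either forms a class by itself, or joins one of countably many infinite classes $\phi$ with a nonempty set of cuts $D$. Write $q_\phi(\ell,D)/c$ for the probability of the latter event. Let $a_\phi(\ell)$ be the value of $q_\phi(\ell,D)$ for a single cut, which by rotation invariance does not depend on its position.

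Adjoin to $\Sigma$ an $\ell$-cycle $\tau$, and fix a set $D$ of $k$ of its edges. Let $\sigma$ be the permutation that closes each of the resulting $k$ paths into a cycle. The event that $\tau$ has cuts $D$, and the event that the cycles of $\sigma$ lie in one class and have only their closing edges as cuts, describe the same set of graphs. By \eqref{switch} and passage to the limit, the measures $c\,Q_{\tau\oplus\Sigma}$ and $c^kQ_{\sigma\oplus\Sigma}$ agree on this set. Condition on the subgraph on the vertices of $\Sigma$, which determines the infinite classes and their frequencies. We obtain, almost surely for every $\phi$,
\[
q_\phi(\ell,D)=\prod_{i=1}^ka_\phi(\ell_i).
\]

The same identity shows that a cycle forming a class by itself cannot have $k\ge2$ cuts, since finite classes of $k\ge2$ cycles have probability zero. It cannot have exactly one cut either, by the definition of a cut. So it is free, and \eqref{total} holds with $b(\ell)/c$ its probability. The graph thus arises from the cutting construction in a random local environment, and \eqref{cutlaw} gives $w=\E[w_\Phi]$.

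Finally, for any random local environment, $\E[w_\Phi]$ determines the law of the cutting construction on $\Sigma$. The limiting frequencies in that graph recover $\Phi$.
\end{proof}

For a local environment, put $\phi(s)=1-f_\phi(1-s)$ and $\psi(s)=g'(1-s)$ on $(0,1]$. For $\lambda=1-t\in(0,1]$, the dilation $\Phi^\lambda$ is given by
\[
1-f^\lambda_\phi(x)=\frac{1-f_\phi(t+\lambda x)}{1-f_\phi(t)},\qquad g^\lambda(x)=g(t+\lambda x)-g(t).
\]
The series $f^\lambda_\phi$ and $g^\lambda$ have nonnegative coefficients and satisfy \eqref{g}, so $\Phi^\lambda$ is again a local environment.

\begin{lemma}\label{flow}
For every pair $\sigma\subset G$ on $[n]$ and every $0\le t<1$,
\[
(1-t)^{-n}\,w_{\Phi^{1-t}}(G)=\sum_{m\ge0}\frac{t^m}{m!}\,(I^mw_\Phi)(G,\sigma).
\]
\end{lemma}

\begin{proof}
Call the left side $W_t(G)$. It is the sum over labellings of $G$, with $a_\phi(\ell)$ and $b(\ell)$ replaced by
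\[
A_\phi(\ell)=\frac{f_\phi^{(\ell)}(t)}{\ell!\,(1-f_\phi(t))},\qquad B(\ell)=\frac{g^{(\ell)}(t)}{(\ell-1)!}.
\]
These are power series in $t$ with nonnegative coefficients, so we may sum and differentiate term by term. Their derivatives in $t$ are
\[
A_\phi(\ell)'=(\ell+1)A_\phi(\ell+1)+A_\phi(\ell)A_\phi(1),\qquad B(\ell)'=\ell B(\ell+1).
\]
The terms match the ways of inserting a vertex into a cycle of $\sigma$ in a labelled garden. It can enter a petal of length $\ell$ in $\ell+1$ positions, follow that petal as a new petal of length one, or enter a free $\ell$-cycle in $\ell$ positions. By the product rule, $\frac{d}{dt}W_t(G)=(IW_t)(G,\sigma)$. Iterating this at $t=0$ gives the Taylor coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
Let $w$ be consistent and supported on unions of permutations. If it is degenerate, each graph in its support contains one permutation and so equals it. This gives the two indicators, and both are consistent.

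Otherwise $w$ is supported on gardens by Theorem~\ref{rigid}, and $w=\E[w_\Phi]$ by Lemma~\ref{paint}. Lemma~\ref{Q} gives $I^mw=\rf{n}{m}\,w$ on $[n]$. Taking expectations in Lemma~\ref{flow},
\[
\E[w_{\Phi^{1-t}}(G)]=(1-t)^n\sum_{m\ge0}\frac{\rf{n}{m}\,t^m}{m!}\,w(G)=w(G).
\]
By the uniqueness in Lemma~\ref{paint}, $\Phi^\lambda$ has the same law as $\Phi$ for each $\lambda\in(0,1]$.

The functions $\phi$ are positive on $(0,1)$, and $\phi'$ and $\psi=c/s-\sum\phi'/\phi$ are completely monotone there. The corresponding functions for $\Phi^\lambda$ are $\phi(\lambda s)/\phi(\lambda)$ and $\lambda\psi(\lambda s)$. These extend analytically, with the same properties, to $(0,1/\lambda)$. By equality in law, so do those of $\Phi$, almost surely. Letting $\lambda\to0$ along a sequence shows that $\Phi$ is a $c$-environment. Dilations form a group on $c$-environments, so the law is invariant under all of them.

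Conversely, let $\Phi$ be a dilation-invariant random $c$-environment, and put $w=\E[w_\Phi]$. Then $Fw=cw$. Taking expectations in Lemma~\ref{flow} and comparing coefficients of $t$ gives $Iw=nw$. So $w$ satisfies \eqref{split} and is consistent. By \eqref{cutlaw}, $\sum_{G\supset\sigma}w(G)=c^{\#\sigma}$. Hence $z_n(\alpha)=\rf{c\alpha}{n}$ and $\sigma$ has law CRP$(c\alpha)$. This determines $c$, and Lemma~\ref{paint} determines the law of $\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{six}]
Cases 1 and 2 are the degenerate weights. Suppose that the indicator is consistent and nondegenerate, and take $c$ and $\Phi$ from Theorem~\ref{class}. If $\Phi$ is almost surely empty, the weight is proportional to $c^{\#\sigma}$ on permutations. It is then an indicator exactly when $c=1$, which is case 3.

Otherwise $J_n\in\G_n$ for all $n$, since $a_\phi(1)>0$. For the indicator weight, the constants $\xi_n,\eta_n$ in \eqref{split} count extensions, and $\xi_n/\eta_n=c/n$. For $n\ge2$, the only gardens projecting to $J_n$ in which $n+1$ has a loop are $J_{n+1}$ and $J_n$ with an isolated loop. So $\xi_n\in\{1,2\}$.

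If some $\phi$ is not affine, then $a_\phi(\ell)>0$ for all $\ell$. Were this to have positive probability, a $3$-cycle and its three extensions by a petal of length one would be in the support, giving $\xi_3\ge3$. So almost surely every $\phi$ is proportional to $s+\kappa_\phi$ with $\kappa_\phi\ge0$. All roses with two or more petals are then complete graphs. Counting insertions into $J_n$ gives $\eta_n=n$ for $n\ge2$, so $c\in\{1,2\}$.

Letting $s\to\infty$ in $\sum_\phi s/(s+\kappa_\phi)\le c$ gives $|\Phi|\le c$. The finite random variable $\sum_\phi\kappa_\phi$ has a scale-invariant law, so it is zero. Thus $\Phi$ consists of $m$ copies of $s$, with some probabilities $\pi_m$ for $0\le m\le c$, and $\pi_0<1$.

If $c=1$, then for $n\ge2$ each permutation has weight $\pi_0$ and $J_n$ has weight $\pi_1$. This is proportional to an indicator exactly when $\pi_0\in\{0,1/2\}$, giving cases 4 and 5. If $c=2$, then for $n\ge3$ an $n$-cycle has weight $2\pi_0+\pi_1$ and the identity has weight $2^n\pi_0+(n+1)\pi_1$. These are different positive numbers unless $\pi_2=1$. In that case every partition with at most two blocks has weight $2$, giving case 6. The environments found here also show, by Theorem~\ref{class}, that cases 3--6 are consistent.
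\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldous} D. J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Math. 1117, Springer, 1985.

\bibitem{Crane11} H. Crane. Infinitely exchangeable random graphs generated from a Poisson point process on monotone sets and applications to cluster analysis for networks. arXiv:1110.4088, 2011.

\bibitem{Crane13} H. Crane. Some algebraic identities for the $\alpha$-permanent. arXiv:1304.1772, 2013.

\bibitem{EJ} S. N. Evans and A. Q. Jaffe. Virtual Markov chains. arXiv:2107.14268, 2021.

\bibitem{GJL} F. Gaffi, N. Josephs and L. Lin. Exchangeable random permutations with an application to Bayesian graph matching. arXiv:2602.01993, 2026.

\bibitem{GP} A. Gnedin and J. Pitman. Regenerative composition structures. \emph{Ann. Probab.} 33:445--479, 2005.

\bibitem{KOV} S. Kerov, G. Olshanski and A. Vershik. Harmonic analysis on the infinite symmetric group. \emph{Invent. Math.} 158:551--642, 2004.

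\bibitem{Kingman} J. F. C. Kingman. The representation of partition structures. \emph{J. London Math. Soc.} (2) 18:374--380, 1978.

\bibitem{Nacu} \c{S}. Nacu. Increments of random partitions. \emph{Combin. Probab. Comput.} 15:589--595, 2006.

\bibitem{Pitman} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer, 2006.

\bibitem{PY} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25:855--900, 1997.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. Second edition, De Gruyter, 2012.

\bibitem{SR} C. R. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. \emph{Ann. Statist.} 41:508--535, 2013.

\bibitem{XM} D. Xiang and P. McCullagh. Permanental graphs. arXiv:2009.10902, 2020.

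\end{thebibliography}

\end{document}
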